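\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{D-Regret}}
\newcommand{\pen}{\operatorname{pen}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
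\newtheorem{remark}[theorem]{Remark}

\title{The Oracle Complexity of Dynamic Regret\\ in Online Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline optimisation oracle is enough to learn non-convex losses online with static regret of order $\sqrt T$. We show that this rate is lost once the comparator moves. Take Lipschitz losses on the unit ball of $\R^d$, with $d\ge\log T$, and comparators of path length $P\le T/d$. Every learner making $e^{\mathcal O(d)}$ oracle calls has dynamic regret $\Omega((dP)^{1/3}T^{2/3})$, although exhaustive search achieves $\sqrt{dT(1+P)}$. For smooth losses the barrier is $(dP)^{2/5}T^{3/5}$. The lower bound is unconditional, and it allows the oracle to minimise an arbitrary function of the past values and gradients. We match it with new algorithms. This determines the minimax dynamic regret, up to absolute constants, as a joint function of the horizon, the dimension, the path length, the smoothness, the number of calls and the number $k\le d$ of predictors that one call may optimise together.
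\end{abstract}

\section{Introduction}

In online learning, a learner picks a predictor $\hat\x_t$ in a set $\K\subset\R^d$ at each round $t\le T$ and then pays a loss $\ell_t(\hat\x_t)$. Its \emph{static regret} is its total loss minus that of the best fixed predictor. For convex Lipschitz losses, Online Gradient Descent (OGD) keeps this quantity in $\mathcal O(\sqrt T)$ \citep{zinkevich}. Many applications depart from this setting in two ways: the environment drifts, and the losses are not convex. Each difficulty is well understood on its own. This paper is about their combination.

\textbf{Dynamic regret.} To account for drift, \citet{zinkevich} compares the learner with a sequence $\ub=(\ub_1,\dots,\ub_T)$, whose complexity is measured by its \emph{path length}:
\[
\Reg_T(\ub)=\sum_{t=1}^T\ell_t(\hat\x_t)-\sum_{t=1}^T\ell_t(\ub_t),\qquad P(\ub)=\sum_{t=1}^{T-1}\|\ub_{t+1}-\ub_t\|.
\]
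A bound valid for all $\ub$ is called \emph{universal}. For convex losses the optimal universal rate is $\sqrt{T(1+P(\ub))}$, and it is reached efficiently \citep{zhang2018}.

\textbf{Online non-convex learning.} Without convexity, even the offline problem is hard. One therefore gives the learner an offline oracle and asks whether online learning is any harder. \citet{hazankoren} proved that it is exponentially harder if the oracle only minimises sums of losses. \citet{agarwal} observed that this obstacle disappears when a linear term may be added to the objective. With that oracle, \citet{suggala} obtained static regret $\mathrm{poly}(d)\sqrt T$ from one call per round, and \citet{charikar} made the method adaptive to curvature. Sampling oracles have been used for the same purpose \citep{krichene,heliou}. In changing environments, \citet{xu} bound the regret on every interval, as well as the regret against the minimisers of the individual losses in terms of the function variation.

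\textbf{Can an oracle replace convexity?} \citet{haddouche} ask whether experts built by an offline oracle restore, for non-convex losses, the dynamic guarantees of the convex case. They prove a bound of order $\sqrt{T(1+P(\nu))}$, where $\nu_t$ is an approximate minimiser of $\ell_t$. When the losses are noisy, these minimisers jump at every round, and $P(\nu)$ can be of order $T$ even if the underlying problem does not move. A universal bound is then needed. This leaves a basic question: \emph{can polynomially many calls to an offline oracle give universal dynamic regret $\mathrm{poly}(d)\sqrt{T(1+P)}$?}

\textbf{Contributions and outline.} We answer this question negatively and find the exact rate that an oracle does give. Section~\ref{sec:main} defines an oracle that contains the optimisation oracles above and states the minimax rate. Section~\ref{sec:lower} proves the lower bound, which is our main contribution. It rests on a moving minimum that no fixed predictor sees for long enough to distinguish it from noise. Section~\ref{sec:upper} gives matching algorithms, first for a polynomial number of calls and then for every larger budget.

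\section{Online Non-Convex Learning with a Budget of Oracle Calls}
\label{sec:main}

\paragraph{Framework.} We write $\|\cdot\|$ for the Euclidean norm, $B(\cb,\rho)$ for a closed ball, $\Pi_\X$ for the projection on a closed convex set $\X$, and $[n]=\{1,\dots,n\}$. The set of predictors is $\K=B(0,1)\subset\R^d$. The number of \emph{switches} of a sequence is $S(\ub)=\#\{t:\ub_{t+1}\neq\ub_t\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

For $\beta\in[1,2]$, let $\F_\beta$ be the class of continuously differentiable $\ell:\K\to\R$ such that
\[
\|\nabla\ell(\x)\|\le1\quad\text{and}\quad\|\nabla\ell(\x)-\nabla\ell(\y)\|\le2\|\x-\y\|^{\beta-1}\qquad\text{for all }\x\ne\y.
\]
Thus $\beta=1$ only asks for bounded gradients, and $\beta=2$ is the smooth case. The losses $\ell_1,\dots,\ell_T\in\F_\beta$ are fixed before the game starts, and the learner may randomise.

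\textbf{Identifying the oracle.} The contrast between \citet{hazankoren} and \citet{agarwal} shows that a lower bound for one specific oracle can be fragile. We therefore let the learner choose the objective freely. The \emph{record} of a point $\x$ at round $t$ is
\[
H_t(\x)=\big(\x,\ (\ell_s(\x),\nabla\ell_s(\x))_{s<t}\big).
\]

\begin{definition}\label{def:oracle}
A call to the \emph{$k$-point oracle} at round $t$ is a lower semicontinuous function $\Psi$ of $k$ records, with values in $\R\cup\{+\infty\}$. The oracle returns the records of the lexicographically smallest tuple in
\[
\argmin_{(\x_1,\dots,\x_k)\in\K^k}\Psi\big(H_t(\x_1),\dots,H_t(\x_k)\big).
\]
A \emph{$(k,Q)$-learner} accesses the losses only through this oracle and makes at most $Q$ calls in the whole game. Its calls may be adaptive, and its other computations are unrestricted.
\end{definition}

The set of minimisers is non-empty and compact, so the answer is well defined. Our algorithms do not rely on the tie-breaking rule.

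Already for $k=1$, one call can evaluate all past losses and gradients at a chosen point. It can return the expert $\nu_{t-1}$ of \citet{haddouche} or the perturbed leader of \citet{agarwal}. It can solve an empirical risk minimisation problem with signed weights, a non-convex regulariser, or constraints on the losses. By adding independent Gumbel variables to the objective, it can also sample from a Gibbs distribution on any finite subset of $\K$. Since an exact answer is a valid approximate answer, our lower bounds cover approximate oracles too.

The parameter $k$ measures the size of the offline problem. With $k=1$ a call trains one model, and with $k=T$ it can optimise a whole trajectory. Our object of study is
\[
\mathfrak R=\inf_{(k,Q)\text{-learners}}\ \ \sup_{\ell_1,\dots,\ell_T\in\F_\beta}\ \ \sup_{\ub\in\K^T:\,P(\ub)\le P}\ \E\,\Reg_T(\ub).
\]

\begin{theorem}\label{th:main}
Let $\beta\in[1,2]$ and $P\ge0$. Let $d,T,k,Q$ be positive integers with $d\ge\log T$, $k\le d$ and $Q\ge T^3$. Then
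\[
\mathfrak R\asymp\min\left\{T,\ \ \sqrt{dT(1+P)}+T\left(\frac{dP}{k\,T\,Q^{2\beta/d}}\right)^{\frac{\beta}{2\beta+1}}\right\}.
\]
\end{theorem}

The term $\sqrt{dT(1+P)}$ is statistical: it remains when calls are free. The subject of this paper is the other term, which is the cost of limited computation. For $k=1$, $d(1+P)\le T$ and $T^3\le Q\le e^{\mathcal O(d)}$, the theorem gives
\[
\mathfrak R=\Theta\big(\sqrt{dT}+(dP)^{1/3}T^{2/3}\big)\ \text{ for Lipschitz losses},\qquad
\mathfrak R=\Theta\big(\sqrt{dT}+(dP)^{2/5}T^{3/5}\big)\ \text{ for smooth losses}.
\]
Because $d\ge\log T$, every polynomial budget is at most $e^{\mathcal O(d)}$. Further calls help only through $Q^{-1/d}$, the mesh of a grid with $Q$ points. For $k=1$ and $1\le P\le T/d$, the statistical rate requires $Q\ge(cT/(dP))^{d/(4\beta^2)}$, and $(CT/(dP))^{d/(4\beta^2)}$ calls suffice.

\textbf{Role of the path length.} Very little motion is needed to open the gap. Take $d=\lceil\log T\rceil$ and $k=\beta=1$, and ignore logarithms. For $P=0$ the regret is $\sqrt T$ with or without a polynomial limit on the calls. For $P=1$ it is still $\sqrt T$ without the limit, and it is $T^{2/3}$ with it. The hard comparators make many small moves. A comparator with a bounded number of switches costs only $\sqrt T$, by \eqref{eq:switch} below. There is no conflict with \citet{haddouche}, whose bound involves the path of the individual minimisers and not that of the comparator.

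\textbf{Comparison with literature.} The lower bound of \citet{hazankoren} concerns static regret and is bypassed by linear perturbations. Ours holds for arbitrary perturbations, in a model where the optimal static rate is reached efficiently. To our knowledge, it is the first computational barrier for path-length regret with an offline oracle. \citet{assos} give conditional hardness for a different problem, tracking a small set of experts under convex losses.

Regret bounds on all intervals yield a dynamic term $T^{2/3}P^{1/3}$ up to logarithms \citep{zhang2020}. So the exponent $2/3$ was already within reach of the method of \citet{xu}. For convex losses this exponent is suboptimal, whereas Theorem~\ref{th:main} shows that here it cannot be improved. The rate $T^{3/5}P^{2/5}$ appears in \citet{wangzhao} as a limit on what interval regret implies for linear losses. That result restricts a method of proof, while ours restricts all learners.

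\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is Theorem~\ref{th:lower} with $k\le d$. For the upper bound, the regret never exceeds $2T$. If $9e^6Q^{-1/d}\le1$, apply Theorem~\ref{th:large} with $r=9e^6Q^{-1/d}$. Otherwise apply Theorem~\ref{th:poly}, which gives the same bound with $r=1<9e^6Q^{-1/d}$.
\end{proof}

\section{A Lower Bound via a Hidden Moving Minimum}
\label{sec:lower}

In this section $k$ may exceed $d$. We set
\[
r=Q^{-1/d},\qquad\lambda_+=\max\{1,d/k\},\qquad\lambda_-=\min\{1,d/k\}.
\]

\begin{theorem}\label{th:lower}
Let $\beta\in[1,2]$ and $P\ge0$. Let $d,T,k,Q$ be positive integers with $\max\{T,k\}\le e^d$. Then
\[
\mathfrak R\ge c\min\left\{T,\ \ \sqrt{dT(1+P)}+\lambda_-T\left(\frac{r^{2\beta}\lambda_+P}{T}\right)^{\frac{\beta}{2\beta+1}}\right\}.
\]
\end{theorem}

Taking $d=\lceil\log T\rceil$ and $P=1$ shows that the exponents $2/3$ and $3/5$ persist for every $k=\mathrm{poly}(d)$ and $Q=\mathrm{poly}(d,T)$. The core of the theorem is the next proposition, which we prove in the rest of this section. The choice of $\tau$ and the statistical term are deferred to Appendix~\ref{app:lower}.

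\begin{proposition}\label{prop:core}
Under the assumptions of Theorem~\ref{th:lower}, let $\tau$ be an integer with $2^{17}\lambda_+\le\tau\le T$. For every $(k,Q)$-learner, there are random losses in $\F_\beta$, independent of the learner's random seed, and a deterministic comparator $\ub$ such that
\[
P(\ub)\le r\Big(\frac{\lambda_+}{\tau}\Big)^{\frac1{2\beta}}\frac T\tau
\qquad\text{and}\qquad
\E\,\Reg_T(\ub)\ge c\,\lambda_-r^\beta\,T\sqrt{\frac{\lambda_+}{\tau}}.
\]
\end{proposition}

\textbf{Understanding the construction.} Suppose that $k=\beta=1$ and that $r$ is constant. We fill $\K$ with exponentially many cells and give each cell its own noise of unit size. One cell contains a well of width and depth $\delta$, which moves by about $\delta$ every $\tau$ rounds. A comparator that follows the well gains $\delta T$ with path length $P\approx\delta T/\tau$. A fixed point lies in the well for only $\tau$ rounds, so its values carry a log-likelihood ratio of about $\delta^2\tau$. If $\delta^2\tau\approx d$, this is too little to single out the cell. The two relations give $\delta\approx(dP/T)^{1/3}$.

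This simple instance fails against our oracle, because a gradient, or a difference between two nearby values, cancels the noise and exposes the well. So we also put decoy wells in the other cells, during periods when the noise has positive mean and offsets their benefit.

\subsection{The hard losses}
\label{sec:hard}

\textbf{Bumps.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\varphi_{\cb,\rho}(\x)=\chi(\|\x-\cb\|^2/\rho^2)$. This function equals $1$ on $B(\cb,\rho/2)$ and vanishes outside $B(\cb,\rho)$. Its gradient has norm at most $C_0/\rho$ and its Hessian has operator norm at most $C_0/\rho^2$, for an absolute constant $C_0$.

A \emph{layer} is a function $f=\rho^\beta\sum_i\alpha_i\varphi_{\cb_i,\rho}$ with $\rho\le1$, $|\alpha_i|\le1$ and disjoint balls $B(\cb_i,\rho)$. It satisfies $\|\nabla f\|\le C_0$ and
\[
\|\nabla f(\x)-\nabla f(\y)\|\le C_0\rho^{\beta-1}\min\{2,\|\x-\y\|/\rho\}\le2C_0\|\x-\y\|^{\beta-1}.
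\]
Hence, with $a=1/(2C_0)$, the function $a(f+f')$ belongs to $\F_\beta$ for any two layers $f,f'$.

\textbf{Cells, windows and wells.} Set
\[
N=2^{16d}Q,\qquad\rho=\frac{N^{-1/d}}6=\frac{2^{-16}r}{6},\qquad\theta=\sqrt{\frac{\lambda_+}{6\tau}},\qquad\delta=\rho(2\theta)^{1/\beta},\qquad\varepsilon=a\rho^\beta\theta.
\]
Then $a\delta^\beta=2\varepsilon$. The condition on $\tau$ gives $2\theta\le1/400$, so $\delta\le\rho/20$.

Split $[T]$ into $m=\lceil T/\tau\rceil\le e^d$ consecutive \emph{windows} $I_1,\dots,I_m$ of length $\tau$, the last one possibly shorter. By the packing bound of Appendix~\ref{app:background}, we can choose $\cb_1,\dots,\cb_N\in B(0,1/2)$ at mutual distance at least $3\rho$, and $\vb_1,\dots,\vb_m\in B(0,9\delta)$ at mutual distance at least $3\delta$. The \emph{cells} $\mathcal C_i=B(\cb_i,\rho)$ are disjoint subsets of $\K$. The \emph{wells} $\mathcal W_{i,j}=B(\cb_i+\vb_j,\delta)$ are disjoint, and $\mathcal W_{i,j}\subset B(\cb_i,\rho/2)$.

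Given signs $\xi_{i,t}\in\{-1,1\}$ and bits $b_{i,j}\in\{0,1\}$, define
\begin{equation}\label{eq:loss}
\ell_t=\sum_{i=1}^N\Big(a\rho^\beta\,\xi_{i,t}\,\varphi_{\cb_i,\rho}-2\varepsilon\,b_{i,j}\,\varphi_{\cb_i+\vb_j,\delta}\Big),\qquad t\in I_j.
\end{equation}
These losses belong to $\F_\beta$ and satisfy $|\ell_t|\le2\varepsilon/\theta$. The bit $b_{i,j}$ affects only the records of points in $\mathcal W_{i,j}$.

\textbf{The null instance.} Draw independent uniform signs $\sigma_{i,j}$. Given $\sigma$, draw the signs $\xi_{i,t}$ independently, with mean $\theta\sigma_{i,j}$ for $t\in I_j$. Set $b_{i,j}=\mathbf 1\{\sigma_{i,j}=1\}$. Conditionally on $\xi$, the bits are independent Bernoulli variables with parameters
\[
q_{i,j}=\mathbb P\big(\sigma_{i,j}=1\mid(\xi_{i,t})_{t\in I_j}\big).
\]

\textbf{The instance planted in cell $i$.} Keep $\xi$ and the bits of all other cells. Replace $(b_{i,j})_{j\le m}$ by bits $(b^*_j)_{j\le m}$ which, given the null instance, are independent Bernoulli variables with parameters
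\[
q^*_j=\min\{1,\Lambda q_{i,j}\},\qquad\Lambda=e^{d/k}.
\]
We write $\ell_t^*$ for the resulting losses. Planting adds wells and leaves the noise unchanged. The next lemma measures how many wells it adds.

\begin{lemma}\label{l:gain}
For every $j\in[m]$, we have $2\,\E q_j^*\ge1+\lambda_-/4$.
\end{lemma}

\begin{proof}
Let $p_+$ and $p_-$ be the probability mass functions of $(\xi_{i,t})_{t\in I_j}$ given $\sigma_{i,j}=1$ and $\sigma_{i,j}=-1$. This vector has law $(p_++p_-)/2$, and $q_{i,j}=p_+/(p_++p_-)$ has mean $1/2$. Therefore
\[
2\,\E q_j^*-1=2\,\E\min\{1-q_{i,j},(\Lambda-1)q_{i,j}\}=\E_{p_-}\min\Big\{1,(\Lambda-1)\frac{p_+}{p_-}\Big\}.
\]
By independence and $\theta\le1/2$,
\[
\E_{p_-}\frac{p_-}{p_+}=\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^{|I_j|}\le e^{6\theta^2\tau}=e^{\lambda_+}.
\]
We have $\min\{1,1/y\}\ge1/(1+y)$ for $y>0$, and the right-hand side is convex. Jensen's inequality gives
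\[
2\,\E q_j^*-1\ge\frac{\Lambda-1}{\Lambda-1+e^{\lambda_+}}.
\]
If $k\le d$, then $e^{\lambda_+}=\Lambda\ge e$ and this ratio is at least $(e-1)/(2e-1)\ge1/4$. If $k>d$, then $\lambda_+=1$ and $\Lambda-1\ge\lambda_-$, so the ratio is at least $\lambda_-/(1+e)\ge\lambda_-/4$.
\end{proof}

\subsection{The oracle misses the planted cell}

A call inspects every cell, and its answer is a tuple of real vectors, so we do not try to count the information it reveals. We show instead that whenever the learner finds the planted cell, at most $k$ bits of that cell are responsible, whatever the number of calls.

Fix the learner's seed, the signs $\xi$, a cell $i$ and the bits of the other cells. For $w\in\{0,1\}^m$, the \emph{run on $w$} is the sequence of steps taken by the learner when cell $i$ has bits $w$. A step is either a prediction or a call with its answer. It \emph{touches} $\mathcal C_i$ if the prediction, or one of the returned points, lies in $\mathcal C_i$. Let $A$ be the set of all $w$ whose run touches $\mathcal C_i$.

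\begin{lemma}\label{l:certificate}
(i) All $w\notin A$ produce the same run. (ii) Every $w\in A$ has a set $J(w)\subset[m]$ of size at most $k$ such that every $w'$ agreeing with $w$ on $J(w)$ belongs to $A$.
\end{lemma}

\begin{proof}
Suppose that the runs on $w$ and $w'$ agree before some step. If this step is a prediction, it is the same in both runs. If it is a call, both runs submit the same $\Psi$. Let $X$ and $X'$ be the returned tuples. We claim:
\begin{equation}\label{eq:same}
\text{if all points of $X$ and $X'$ have the same records under $w$ and $w'$, then the answers coincide.}
\end{equation}
Indeed, the two objectives then agree at $X$ and at $X'$. Each tuple minimises one of the objectives, so they have the same value and both minimise both objectives. The tie-breaking rule forces $X=X'$.

Now take $w'\notin A$ and any $w$. Points outside $\mathcal C_i$ have the same records under $w$ and $w'$. By \eqref{eq:same} and induction, the two runs agree until the first step, if any, at which the run on $w$ touches $\mathcal C_i$. This proves (i).

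For $w\in A$, consider that first touching step. If it is a prediction, set $J(w)=\emptyset$. Otherwise let $J(w)$ be the set of indices $j$ such that $\mathcal W_{i,j}$ contains a returned point. The wells are disjoint, so $|J(w)|\le k$. Suppose that some $w'\notin A$ agrees with $w$ on $J(w)$. The two runs agree before the step. If it is a call, the points of $X$ have the same records by the choice of $J(w)$, and those of $X'$ have the same records because they avoid $\mathcal C_i$. So the step itself is the same in both runs. The run on $w'$ then touches $\mathcal C_i$, a contradiction.
\end{proof}

Planting changes the law of all $m$ bits, and $m$ may be huge. Property (ii) lets us pay for only $k$ of them.

\begin{lemma}\label{l:thinning}
Let $A\subset\{0,1\}^m$ satisfy property (ii) of Lemma~\ref{l:certificate}, and let $\Lambda>1$. If $\mu=\bigotimes_j\mu_j$ and $\mu^*=\bigotimes_j\mu_j^*$ are product probability measures with $\mu_j^*\le\Lambda\mu_j$ for all $j$, then $\mu^*(A)\le\Lambda^k\mu(A)$.
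\end{lemma}

\begin{proof}
Write $\mu_j=\Lambda^{-1}\mu_j^*+(1-\Lambda^{-1})\mu_j'$, where $\mu_j'$ is a probability measure. Draw $w\sim\mu^*$. Independently for each $j$, keep $w_j$ with probability $1/\Lambda$, and otherwise redraw it from $\mu_j'$. The result $w'$ has law $\mu$. Given $w\in A$, all coordinates in $J(w)$ are kept with probability at least $\Lambda^{-k}$, and in that case $w'\in A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{The learner on the null instance.} Let $t\in I_j$. Condition on the seed, on $\sigma$ and on the signs $\xi_{\cdot,s}$ for $s<t$. This fixes $\hat\x_t$, and the conditional mean of $\ell_t$ is
\[
\varepsilon\sum_{i=1}^N\big(\sigma_{i,j}\varphi_{\cb_i,\rho}-2b_{i,j}\varphi_{\cb_i+\vb_j,\delta}\big).
\]
This function is at least $-\varepsilon$ everywhere. Indeed, if $\sigma_{i,j}=-1$ then $b_{i,j}=0$, and if $\sigma_{i,j}=1$ we use that $\varphi_{\cb_i,\rho}=1$ on the well. Hence
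\begin{equation}\label{eq:null}
\E\sum_{t=1}^T\ell_t(\hat\x_t)\ge-\varepsilon T.
\end{equation}

\emph{Choice of the cell.} A run touches at most $kQ+T\le2e^dQ$ cells. So there is a deterministic $i$ such that the null run touches $\mathcal C_i$ with probability at most $2e^d2^{-16d}$. We plant in this cell and run the learner with the same seed. Let $\hat\x_t^*$ be its predictions.

\emph{The learner on the planted instance.} Condition on the seed, on $\xi$ and on the bits of the other cells. The null bits and the planted bits of cell $i$ then have product laws, with $q_j^*\le\Lambda q_{i,j}$ and $1-q_j^*\le1-q_{i,j}$. Apply Lemmas~\ref{l:certificate} and~\ref{l:thinning}, and remove the conditioning. Since $\Lambda^k=e^d$, the planted run touches $\mathcal C_i$ with probability at most $2e^{2d}2^{-16d}$. The probability that at least one of the two runs touches $\mathcal C_i$ is therefore at most
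\[
4e^{2d}2^{-16d}\le\frac{e^{-3d/2}}{32\sqrt6}\le\frac{\theta\lambda_-}{32}.
\]
The first inequality holds because $128\sqrt6\,e^{7/2}<2^{16}$. The second uses $\theta\ge(6T)^{-1/2}$, $\lambda_-\ge1/k$ and $T,k\le e^d$.

If neither run touches $\mathcal C_i$, Lemma~\ref{l:certificate}(i) shows that they make the same predictions. These lie outside $\mathcal C_i$, so the runs also incur the same losses. Otherwise their total losses differ by at most $4\varepsilon T/\theta$. With \eqref{eq:null}, this gives
\[
\E\sum_{t=1}^T\ell_t^*(\hat\x_t^*)\ge-\varepsilon T\Big(1+\frac{\lambda_-}8\Big).
\]

\emph{The comparator.} Let $\ub_t=\cb_i+\vb_j$ for $t\in I_j$. Since $\E\xi_{i,t}=0$, Lemma~\ref{l:gain} gives
\[
\E\,\ell_t^*(\ub_t)=-2\varepsilon\,\E q_j^*\le-\varepsilon\Big(1+\frac{\lambda_-}4\Big).
\]
The expected regret on the planted instance is thus at least $\varepsilon T\lambda_-/8\ge c\lambda_-r^\beta T\sqrt{\lambda_+/\tau}$. Finally, $\ub$ moves $m-1\le T/\tau$ times, each time by at most $18\delta\le r(\lambda_+/\tau)^{1/(2\beta)}$.
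\end{proof}

\section{Matching Algorithms}
\label{sec:upper}

Both learners of this section are first analysed in terms of switches. For a parameter $r\in(0,1]$, we will show that, for all $\ub\in\K^T$,
\begin{equation}\label{eq:switch}
\E\,\Reg_T(\ub)\le C\sqrt{dT(1+P(\ub))}+Cr^\beta\sqrt{dT\,S(\ub)/k}.
\end{equation}
The following lemma then removes the switches from the bound.

\begin{lemma}\label{l:round}
Fix losses in $\F_\beta$. If a learner satisfies \eqref{eq:switch} for all $\ub\in\K^T$, then for all $\ub\in\K^T$,
\begin{equation}\label{eq:path}
\E\,\Reg_T(\ub)\le C\sqrt{dT(1+P(\ub))}+CT\left(\frac{r^{2\beta}d\,P(\ub)}{kT}\right)^{\frac\beta{2\beta+1}}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:round}. It replaces the comparator by a random sequence with few switches and nearly the same mean, an idea used by \citet{wangyang} for convex losses. Their sequence may leave the domain, which they repair using convexity. Ours stays in $\K$ and has a bias of second order.

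\subsection{The \textsc{Playout} algorithm}

Our basic subroutine follows a perturbed leader \citep{kalai} among trajectories. Its parameters are a compact set $\X\subset\R^d$ contained in a ball of radius $R$, a horizon $L$, a scale $G>0$ and the integer $k$.

A \emph{segment} is a sequence in $\X$ with at most $k-1$ switches and path length at most $R$. For $\ub\in\X^L$, let $n(\ub)$ be the least number of segments whose concatenation is $\ub$. The function $n$ is lower semicontinuous. We set
\[
\gamma=2\sqrt{2\pi},\qquad\pen(\ub)=\Gamma GR\sqrt{dL\,n(\ub)},
\]
where $\Gamma$ is an absolute constant fixed in Appendix~\ref{app:width}. At time $t$, \textsc{Playout} (Algorithm~\ref{alg:playout}) receives past losses $h_1,\dots,h_{t-1}$ and, as in optimistic online learning \citep{rakhlin2013}, a hint $\tilde h$ for the next one. All these functions are continuous on $\X$.

\begin{algorithm}[ht]
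\KwIn{time $t$, past losses $h_1,\dots,h_{t-1}$, hint $\tilde h$}
Draw fresh independent standard Gaussian vectors $\z_{t+1},\dots,\z_L$ in $\R^d$\;
Compute a minimiser $\hat\ub$ over $\X^L$ of $\ F(\ub)=\sum_{s<t}h_s(\ub_s)+\gamma G\sum_{s>t}\langle\z_s,\ub_s\rangle+\pen(\ub)$\;
\textbf{Return} a minimiser $\y$ over $\X$ of $\ \tilde h(\y)+G\|\y-\hat\ub_t\|$\;
\caption{The \textsc{Playout} algorithm}\label{alg:playout}
\end{algorithm}

Line 3 follows the hint only when its predicted gain is at least $G$ per unit of distance. With $\tilde h=0$ it returns $\hat\ub_t$.

\textbf{Oracle complexity.} Suppose that $\X\subset\K$ and that each $h_s$ is a past loss plus a known linear function. For an interval $J\subset[L]$, let $V(J)$ be the minimum, over segments indexed by $J$, of the terms in the two sums of $F$ with $s\in J$. One $k$-point call computes $V(J)$ and an optimal segment. Its objective is the minimum of these terms over non-decreasing maps $\iota:J\to[k]$, with $\ub_s=\x_{\iota(s)}$. The objective is set to $+\infty$ unless all $\x_i\in\X$ and $\sum_i\|\x_{i+1}-\x_i\|\le R$. Line 2 then amounts to minimising $\sum_{i\le n}V(J_i)+\Gamma GR\sqrt{dLn}$ over $n$ and over partitions of $[L]$ into intervals $J_1,\dots,J_n$, which is a dynamic programme. So \textsc{Playout} makes at most $L^2$ calls.

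The analysis uses the potentials
\[
\Phi_t(h_1,\dots,h_t)=\E\min_{\ub\in\X^L}\Big\{\sum_{s\le t}h_s(\ub_s)+\gamma G\sum_{s>t}\langle\z_s,\ub_s\rangle+\pen(\ub)\Big\},\qquad0\le t\le L,
\]
where the $\z_s$ are independent standard Gaussian vectors. This is the random playout scheme of \citet{rakhlin2012}, with a comparator-dependent penalty as in \citet{foster}. The two-point comparison below is related to the vector contraction inequality of \citet{maurer}.

\begin{lemma}\label{l:playout}
(i) If $h_t-\tilde h$ is $G$-Lipschitz on $\X$, the output $\y$ of \textsc{Playout} satisfies
\[
\E\,h_t(\y)\le\Phi_t(h_1,\dots,h_t)-\Phi_{t-1}(h_1,\dots,h_{t-1}).
\]
(ii) For all $h_1,\dots,h_L$ and all $\ub\in\X^L$,
\[
\Phi_L(h_1,\dots,h_L)-\Phi_0\le\sum_{t=1}^Lh_t(\ub_t)+CGR\sqrt{dL\Big(1+\frac{P(\ub)}R+\frac{S(\ub)}k\Big)}.
\]
\end{lemma}

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:width}. Fix $\z_{t+1},\dots,\z_L$ and $\ub\in\X^L$, and put $f=h_t-\tilde h$. The Lipschitz property and the definition of $\y$ give
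\[
h_t(\y)\le\tilde h(\y)+G\|\y-\hat\ub_t\|+f(\hat\ub_t)\le\tilde h(\ub_t)+G\|\ub_t-\hat\ub_t\|+f(\hat\ub_t)\le h_t(\ub_t)+2G\|\ub_t-\hat\ub_t\|.
\]
Now restrict the minimum defining $\Phi_{t-1}$ to the two trajectories $\ub$ and $\hat\ub$. Since $F(\hat\ub)\le F(\ub)$,
\begin{align*}
\E_{\z_t}\min_{\vb\in\X^L}\big\{F(\vb)+\gamma G\langle\z_t,\vb_t\rangle\big\}
&\le F(\ub)+\gamma G\,\E_{\z_t}\min\{\langle\z_t,\ub_t\rangle,\langle\z_t,\hat\ub_t\rangle\}\\
&=F(\ub)-2G\|\ub_t-\hat\ub_t\|\\
&\le F(\ub)+h_t(\ub_t)-h_t(\y).
\end{align*}
Minimise over $\ub$ and average over $\z_{t+1},\dots,\z_L$.
\end{proof}

\begin{theorem}\label{th:poly}
Let $\hat\x_t$ be the output of \textsc{Playout} with $\X=\K$, $R=G=1$, $L=T$, $h_s=\ell_s$ and $\tilde h=0$. This learner makes at most $T^3$ calls. For every $\beta\in[1,2]$, all losses in $\F_\beta$ and all $\ub\in\K^T$, it satisfies \eqref{eq:path} with $r=1$.
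\end{theorem}

\begin{proof}
Summing Lemma~\ref{l:playout}(i) over $t$ and applying Lemma~\ref{l:playout}(ii) gives \eqref{eq:switch} with $r=1$. Lemma~\ref{l:round} concludes.
\end{proof}

This learner knows neither $P$ nor $\beta$. For $k=1$, each call minimises a sum of past losses plus a linear function, so the optimisation and value oracles of \citet{agarwal} suffice. The extra power of Definition~\ref{def:oracle} thus does not improve the rate under a polynomial budget.

\begin{remark}
For $k=\beta=1$ and known $P\le2T$, one call per round is enough. Replace $\pen$ by $0$ on sequences that are constant on consecutive blocks of length $\tau$, and by $+\infty$ elsewhere. Only the current block then needs a call, the proof of Lemma~\ref{l:playout}(i) is unchanged, and $-\Phi_0\le\gamma\lceil T/\tau\rceil\sqrt{d\tau}$. Freezing the comparator on each block costs at most $\tau P$. The choice $\tau=\min\{T,\lceil(dT^2/P^2)^{1/3}\rceil\}$ gives regret $\mathcal O(\sqrt{dT}+(dP)^{1/3}T^{2/3})$.
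\end{remark}

\subsection{Spending a larger budget via optimism}

With more calls, we cover $\K$ by balls of radius of order $r$ and run local learners in each. For $\cb\in\K$, let $\K_\cb=\K\cap B(\cb,2r)$ and write
\[
\gb_t=\nabla\ell_t(\cb),\qquad f_t=\ell_t-\langle\gb_t,\cdot\rangle.
\]
The residual $f_t$ is $4r^{\beta-1}$-Lipschitz on the convex set $\K_\cb$. We give the linear part of the loss to OGD, which does not pay for switches, and the small residual to \textsc{Playout}. The two must agree on the mean of the prediction. We enforce this with a linear price, which is added to the loss of OGD and subtracted from that of \textsc{Playout}. The price is known in advance, so \textsc{Playout} can take it as a hint. It is found by an inner no-regret loop, in the spirit of \citet{abernethy}.

\begin{algorithm}[ht]
\KwIn{centre $\cb$, interval $I\subset[T]$ whose rounds are relabelled $1,\dots,L$}
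Set $\wb_1=\cb$. Use \textsc{Playout} with $\X=\K_\cb$, $R=2r$, $G=4r^{\beta-1}$ and horizon $L$\;
\For{$t=1,\dots,L$}{
Set $\pb^1=0$\;
\For{$i=1,\dots,L$}{
$\y^i=\textsc{Playout}(t;\,h_1,\dots,h_{t-1};\,-\langle\pb^i,\cdot\rangle)$\;
$\pb^{i+1}=\Pi_\K\big(\pb^i-\frac1{2r\sqrt L}(\y^i-\wb_t)\big)$\;
}
Predict $\x_t^{\cb,I}=\y^i$ for a uniformly random $i\in[L]$, and set $\bar\pb_t=\frac1L\sum_{i=1}^L\pb^i$\;
Get $\gb_t$. Set $h_t=f_t-\langle\bar\pb_t,\cdot\rangle$ and $\wb_{t+1}=\Pi_{\K_\cb}\big(\wb_t-\frac{2r}{\sqrt L}(\gb_t+\bar\pb_t)\big)$\;
}
\caption{The \textsc{Local} algorithm}\label{alg:local}
\end{algorithm}

\begin{lemma}\label{l:local}
For losses in $\F_\beta$ and every $\ub\in\K_\cb^L$ with $P(\ub)\le r$, Algorithm~\ref{alg:local} satisfies
\[
\E\sum_{t=1}^L\big(\ell_t(\x_t^{\cb,I})-\ell_t(\ub_t)\big)\le Cr\sqrt{dL}+Cr^\beta\sqrt{dL\,S(\ub)/k}.
\]
\end{lemma}

Our final learner runs \textsc{Local} for every centre in an $r$-net and every interval. It selects among these copies with one more instance of \textsc{Playout}.

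\begin{theorem}\label{th:large}
Let $d\ge\log T$, $\beta\in[1,2]$ and $r\in(0,1]$. There is a learner making at most $(9e^6/r)^d$ calls to the $k$-point oracle that satisfies \eqref{eq:path} for all losses in $\F_\beta$ and all $\ub\in\K^T$.
\end{theorem}

Both proofs are deferred to Appendix~\ref{app:large}.

\textbf{Consequences for the cumulative risk.} For random losses, \citet{haddouche} study the \emph{dynamic cumulative risk}, in which each $\ell_t$ is replaced by its conditional mean given the past. Suppose that the losses are independent of the learner's seed and that $\ub$ is deterministic. Then this risk has the same expectation as the dynamic regret. So \eqref{eq:path} bounds it in terms of the path length of $\ub$, however erratic the individual minimisers are. The comparator of Proposition~\ref{prop:core} is deterministic, so that lower bound applies to the cumulative risk as well.

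\section{Conclusion}

An offline oracle gives non-convex learning the $\sqrt T$ rate against fixed comparators, but not against drifting ones. With polynomially many calls, the optimal exponent of $T$ becomes $2/3$ for Lipschitz losses and $3/5$ for smooth ones, whatever experts the oracle is asked to build. Theorem~\ref{th:main} describes the whole transition from this regime to exhaustive search. We leave two questions open. \textit{(i)} For $k>d$ our bounds agree in the exponents of $T$ and $P$, but not in that of $k$. What is the exact dependence on $k$ in this range? \textit{(ii)} The hard losses have exponentially many local minima that behave independently. Which structural assumptions, weaker than convexity, remove the barrier?

\appendix

\section*{Structure of the appendix}
Appendix~\ref{app:background} gathers the standard facts we use. Appendix~\ref{app:lower} completes the lower bound, and Appendix~\ref{app:upper} contains the remaining proofs for the algorithms.

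\section{Technical background}
\label{app:background}

\textbf{Packings.} By comparing volumes, a ball of radius $R$ in $\R^d$ contains at least $(R/s)^d$ points at mutual distance at least $s$. For $r\le1$, a maximal subset of $\K$ with mutual distances at least $r$ has at most $(3/r)^d$ points, and every point of $\K$ is within distance $r$ of it.

\textbf{Cutting a path.} For $s>0$, any sequence $\ub$ can be cut into at most $1+P(\ub)/s$ consecutive parts, each of path length at most $s$. Indeed, take each part as long as possible. Every part but the last, together with the step that follows it, then has length more than $s$.

\textbf{Two probabilistic inequalities.} Independent uniform signs satisfy $\E|\zeta_1+\dots+\zeta_n|\ge\sqrt{n/2}$ \citep{szarek}. If $Z$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Z\ge\E Z+My)\le e^{-y^2/2}$ for $y\ge0$ \citep[Theorem 5.6]{boucheron}. Integrating this tail gives
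\begin{equation}\label{eq:gauss}
\E\big(Z-\E Z-M\sqrt n\big)_+\le Me^{-n/2},\qquad n\ge1.
\end{equation}

\textbf{Online Gradient Descent.} Let $\X$ be closed and convex with diameter at most $D$, and let $\|\gb_t\|\le M$. Take $\wb_1\in\X$ and $\wb_{t+1}=\Pi_\X(\wb_t-\eta\gb_t)$ with $\eta=D/(M\sqrt L)$. The analysis of \citet{zinkevich} gives, for all $\ub\in\X^L$,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^L\langle\gb_t,\wb_t-\ub_t\rangle\le M\sqrt L\,\big(D+P(\ub)\big).
\end{equation}
To see this, sum $2\eta\langle\gb_t,\wb_t-\ub_t\rangle\le\|\wb_t-\ub_t\|^2-\|\wb_{t+1}-\ub_t\|^2+\eta^2M^2$ over $t$, and use $\|\wb_{t+1}-\ub_{t+1}\|^2-\|\wb_{t+1}-\ub_t\|^2\le2D\|\ub_{t+1}-\ub_t\|$.

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\textbf{The statistical term.} We use the classical random-sign argument. Choose $2^d$ points $\cb_\sigma\in B(0,1/2)$, indexed by $\sigma\in\{-1,1\}^d$, at mutual distance at least $1/4$. Let $\rho_0=1/12$, $n=1+\lfloor P\rfloor$ and $M=\min\{T,dn\}$. Split $[T]$ into $M$ intervals of length at least $T/(2M)$, and gather them into at most $n$ groups of at most $d$ consecutive intervals. With independent uniform signs $\zeta_t$, the loss during the $j$-th interval of a group is
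\[
\ell_t=a\rho_0^\beta\,\zeta_t\sum_\sigma\sigma_j\,\varphi_{\cb_\sigma,\rho_0}\in\F_\beta.
\]
Every learner has expected loss $0$. During each group, the comparator stays at a point $\cb_\sigma$ for which each $\sigma_j$ is opposite in sign to the sum of the $\zeta_t$ over the $j$-th interval. Its path length is at most $n-1\le P$, and its expected loss is at most $-a\rho_0^\beta M\sqrt{T/(4M)}$. Therefore
\begin{equation}\label{eq:stat}
\mathfrak R\ge c\min\{T,\sqrt{dT(1+P)}\}.
\end{equation}

\textbf{The computational term.} Put
\[
\alpha=\frac{\lambda_+P}T,\qquad\omega=\Big(\frac\alpha r\Big)^{\frac{2\beta}{2\beta+1}},\qquad
W=\lambda_-T(r^{2\beta}\alpha)^{\frac\beta{2\beta+1}}=\lambda_-Tr^\beta\sqrt\omega.
\]
In view of \eqref{eq:stat}, it remains to show that $\mathfrak R\ge c\min\{T,W\}$. Note that $\lambda_+\le d$.
\begin{itemize}
\item If $\omega\ge1$, then $r\le\alpha$ and $W\le T\alpha^\beta$. Hence $\min\{T,W\}\le T\min\{1,\sqrt\alpha\}\le\min\{T,\sqrt{dTP}\}$, and \eqref{eq:stat} suffices.
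\item If $\omega\le2^{17}\lambda_+/T$, then $W\le2^9\sqrt{dT}$, and \eqref{eq:stat} suffices again.
\item Otherwise, let $\tau=\lceil2^{17}\lambda_+/\omega\rceil$. Then $2^{17}\lambda_+\le\tau\le T$ and $2^{-18}\omega\le\lambda_+/\tau\le\omega$. The comparator of Proposition~\ref{prop:core} has path length at most
\[
\frac{rT}{\lambda_+}\Big(\frac{\lambda_+}\tau\Big)^{\frac{2\beta+1}{2\beta}}\le\frac{rT}{\lambda_+}\cdot\frac\alpha r=P,
\]
and the expected regret is at least $cW$. Some realisation of the losses has at least this expected regret. \qed
\end{itemize}

\section{Proofs of the results of Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Lemma~\ref{l:round}}
\label{app:round}

Write $P=P(\ub)$. If $P=0$, then \eqref{eq:switch} is the claim. Otherwise let
\[
\delta=\Big(\frac{r^{2\beta}dP}{kT}\Big)^{\frac1{2\beta+1}}.
\]
We may assume $\delta\le1$, since the regret is at most $2T$. Consider the map
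\[
\Upsilon(\varrho,\y)=\frac{2\varrho\,\y}{1+\|\y\|^2},\qquad(\varrho,\y)\in[0,1]\times\R^d.
\]
It takes values in $\K$. Direct differentiation shows that its first and second derivatives have operator norms bounded by an absolute constant. With $\varrho_t=(1+\|\ub_t\|^2)/2$, we have $\ub_t=\Upsilon(\varrho_t,\ub_t)$ and $P(\varrho)\le P$. We round the two arguments separately, using randomness independent of the learner.

\emph{The vector argument.} Cut $\ub$ into at most $1+P/\delta$ parts of path length at most $\delta$. Consider a part starting at time $t_0$ and of path length $p$. If $p=0$, set $\y_t=\ub_{t_0}$ on it. Otherwise draw a time $s>t_0$ of the part with probability $\|\ub_s-\ub_{s-1}\|/p$, and set
\[
\y_t=\ub_{t_0}+p\,\frac{\ub_s-\ub_{s-1}}{\|\ub_s-\ub_{s-1}\|}\,\mathbf 1\{t\ge s\}.
\]
Then $\E\y_t=\ub_t$ and $\|\y_t-\ub_t\|\le2p\le2\delta$. The sequence $\y$ moves at most once within the part, by $p$. Its move into the next part exceeds that of $\ub$ by at most $2p$. Hence $P(\y)\le3P$ and $S(\y)\le1+2P/\delta$.

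\emph{The scalar argument.} Let $M=\lceil1/\delta\rceil$, draw one variable $U$ uniformly in $[0,1)$, and set $\tilde\varrho_t=\lfloor M\varrho_t+U\rfloor/M\in[0,1]$. Then $\E\tilde\varrho_t=\varrho_t$ and $|\tilde\varrho_t-\varrho_t|\le\delta$. This rounding is monotone, so $\E P(\tilde\varrho)=P(\varrho)\le P$. Each switch has size at least $1/M$, so $\E S(\tilde\varrho)\le MP\le2P/\delta$.

\emph{Conclusion.} Put $\tilde\ub_t=\Upsilon(\tilde\varrho_t,\y_t)\in\K$. The bounds on the derivatives of $\Upsilon$ and a second-order Taylor expansion give
\[
\E P(\tilde\ub)\le CP,\qquad\E S(\tilde\ub)\le1+4P/\delta,\qquad\|\tilde\ub_t-\ub_t\|\le C\delta,\qquad\|\E\tilde\ub_t-\ub_t\|\le C\delta^2.
\]
Since $\ell_t\in\F_\beta$,
\[
\E\,\ell_t(\tilde\ub_t)-\ell_t(\ub_t)\le\langle\nabla\ell_t(\ub_t),\E\tilde\ub_t-\ub_t\rangle+2\,\E\|\tilde\ub_t-\ub_t\|^\beta\le C\delta^\beta.
\]
Apply \eqref{eq:switch} to each realisation of $\tilde\ub$ and use Jensen's inequality:
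\[
\E\,\Reg_T(\ub)\le C\sqrt{dT(1+P)}+Cr^\beta\sqrt{\frac{dTP}{k\delta}}+CT\delta^\beta.
\]
By the choice of $\delta$, we have $r^\beta\sqrt{dTP/(k\delta)}=T\delta^\beta$. This is \eqref{eq:path}. \qed

\subsection{Proof of Lemma~\ref{l:playout}(ii)}
\label{app:width}

\emph{Counting segments.} Cut $\ub$ into at most $1+P(\ub)/R$ parts of path length at most $R$. A part with $s$ switches splits into at most $1+s/k$ segments. Conversely, a segment has length at most $R$ and a jump between segments has length at most $2R$. Thus
\[
n(\ub)\le1+\frac{P(\ub)}R+\frac{S(\ub)}k,\qquad P(\ub)\le3R\,n(\ub).
\]
Since $\Phi_L\le\sum_th_t(\ub_t)+\pen(\ub)$, it remains to prove that $-\Phi_0\le CGR\sqrt L$.

\emph{A chaining bound.} For $p\ge1$, let
\[
Z_p=\max\Big\{\sum_{t=1}^L\langle\z_t,\vb_t\rangle:\ \vb\in\K^L,\ P(\vb)\le p\Big\}.
\]
We claim that $\E Z_p\le C\sqrt{dLp}$. For $p>L$ this follows from $\E Z_p\le L\sqrt d$. Otherwise choose an integer $j_0\ge0$ with $L/(2p)<2^{j_0}\le L/p$. For $0\le j\le j_0$, split $[L]$ into consecutive blocks of length $2^j$, the last one possibly shorter. Let $\vb^j$ be obtained by freezing $\vb$ at the first time of each block, so that $\vb^0=\vb$. For a block $J$, write $\z_J=\sum_{t\in J}\z_t$.

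The sum $\sum_t\langle\z_t,\vb_t^{j_0}\rangle$ is at most $\sum_J\|\z_J\|$, where $J$ ranges over the blocks of level $j_0$. This upper bound has mean at most $\lceil L2^{-j_0}\rceil\sqrt{d2^{j_0}}\le C\sqrt{dLp}$.

For $j<j_0$, the difference $\vb^j-\vb^{j+1}$ vanishes on the odd-numbered blocks of level $j$. On an even-numbered block $J$, it equals the increment of $\vb$ from the start of the previous block to the start of $J$. The norms $\alpha_J$ of these increments satisfy $\alpha_J\le2$ and $\sum_J\alpha_J\le p$. H\"older's inequality gives
\[
\sum_t\langle\z_t,\vb_t^j-\vb_t^{j+1}\rangle\le\sum_J\alpha_J\|\z_J\|\le2^{1/4}p^{3/4}\Big(\sum_J\|\z_J\|^4\Big)^{1/4}.
\]
The right-hand side does not depend on $\vb$. There are at most $L2^{-j}$ even-numbered blocks, and $\E\|\z_J\|^4\le3d^24^j$. So its mean is at most $\sqrt d\,p^{3/4}(6L2^j)^{1/4}$. Summing this geometric series over $j<j_0$ gives at most $C\sqrt{dLp}$, which proves the claim.

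\emph{Choice of $\Gamma$.} Let $C_1$ be an absolute constant with $\E Z_{3n}\le C_1\sqrt{dLn}$ for all $n\ge1$, and set $\Gamma=\gamma(C_1+1)$. If $\X\subset B(\cb,R)$, write $\ub_t=\cb+R\vb_t$. The contribution of $\cb$ to $\Phi_0$ has mean zero. By the symmetry of the Gaussian law,
\[
-\Phi_0\le GR\,\E\max_{n\in[L]}\big(\gamma Z_{3n}-\Gamma\sqrt{dLn}\big)\le\gamma GR\sum_{n\ge1}\E\big(Z_{3n}-\E Z_{3n}-\sqrt{Ln}\big)_+.
\]
Each $Z_{3n}$ is a $\sqrt L$-Lipschitz function of $(\z_1,\dots,\z_L)$. By \eqref{eq:gauss}, the last sum is at most $C\sqrt L$. \qed

\subsection{Proofs of Lemma~\ref{l:local} and Theorem~\ref{th:large}}
\label{app:large}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Fix a round $t$ and put $h^i=f_t-\langle\pb^i,\cdot\rangle$. Then
\begin{equation}\label{eq:split}
\ell_t(\y^i)=h^i(\y^i)+\langle\pb^i+\gb_t,\y^i-\wb_t\rangle+\langle\pb^i+\gb_t,\wb_t\rangle.
\end{equation}
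We bound the average over $i$ of each term.

For the first term, condition on everything that precedes the $i$-th use of \textsc{Playout} in round $t$. This fixes $h_1,\dots,h_{t-1}$ and $h^i$. The difference between $h^i$ and the hint is $f_t$, which is $G$-Lipschitz, so Lemma~\ref{l:playout}(i) applies. The potential $\Phi_t$ is concave in its last argument, being an average of minima of affine maps. As $h_t=\frac1L\sum_ih^i$, we obtain
\[
\E\,\frac1L\sum_{i=1}^Lh^i(\y^i)\le\E\big[\Phi_t(h_1,\dots,h_t)-\Phi_{t-1}(h_1,\dots,h_{t-1})\big].
\]

For the second term, the prices $\pb^i$ follow OGD on $\K$ with gradients $\y^i-\wb_t$ of norm at most $4r$. Applying \eqref{eq:ogd} with the constant comparator $-\gb_t\in\K$ shows that its average is at most $8r/\sqrt L$.

The third term has average $\langle\bar\pb_t+\gb_t,\wb_t\rangle$. The points $\wb_t$ follow OGD on $\K_\cb$, whose diameter is at most $4r$, with gradients of norm at most $2$. By \eqref{eq:ogd} and $P(\ub)\le r$,
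\[
\sum_{t=1}^L\langle\bar\pb_t+\gb_t,\wb_t\rangle\le\sum_{t=1}^L\langle\bar\pb_t+\gb_t,\ub_t\rangle+10r\sqrt L.
\]

Now sum over $t$ and apply Lemma~\ref{l:playout}(ii), with $GR=8r^\beta$. Since $h_t(\ub_t)+\langle\bar\pb_t+\gb_t,\ub_t\rangle=\ell_t(\ub_t)$, the expected regret is at most
\[
18r\sqrt L+Cr^\beta\sqrt{dL(1+S(\ub)/k)}.
\]
The lemma follows from $r^\beta\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
\emph{The learner.} Let $\mathcal N$ be a maximal subset of $\K$ with mutual distances at least $r$. For every $\cb\in\mathcal N$ and every interval $I\subset[T]$, run an independent copy of Algorithm~\ref{alg:local}. Denote its prediction at round $t$ of the game by $\x_t^{\cb,I}\in\K_\cb$, with $\x_t^{\cb,I}=\cb$ for $t\notin I$.

There are at most $T^2\le e^{2d}$ intervals, so we can label them by points $\vb_I\in\K$ at mutual distance at least $e^{-2}$. Define
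\[
\X=\{(\cb,r\vb_I):\ \cb\in\mathcal N,\ I\subset[T]\text{ an interval}\}\subset\R^{2d},\qquad h_t(\cb,r\vb_I)=\ell_t(\x_t^{\cb,I}).
\]
Two distinct points of $\X$ with centres $\cb,\cb'$ are at distance at least $\max\{\|\cb-\cb'\|,e^{-2}r\}$. Their values under $h_t$ differ by at most $\|\cb-\cb'\|+4r$. As $1+4e^2<31$, the function $h_t$ is $31$-Lipschitz.

Run \textsc{Playout} on $\X$ with independent randomness, $R=2$, $G=31$, $L=T$, zero hints, and $T$ in place of $k$. When it returns $(\cb,r\vb_I)$ at round $t$, predict $\hat\x_t=\x_t^{\cb,I}$. Each past function $h_s$ is a finite table, which is filled with one call per copy. The minimisation over $\X^T$ then needs no oracle.

\emph{Number of calls.} In each round, a copy makes at most $T^3$ calls through \textsc{Playout}, one call for its last gradient and one for its last loss. The total is at most $3T^6(3/r)^d\le(9e^6/r)^d$.

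\emph{Regret.} Cut $\ub$ into $n\le1+P(\ub)/r$ parts of path length at most $r$, on intervals $I_1,\dots,I_n$. Let $S_j$ be the number of switches within the $j$-th part. Choose $\cb_j\in\mathcal N$ within distance $r$ of its first point, so that the whole part lies in $\K_{\cb_j}$. The sequence in $\X$ that equals $(\cb_j,r\vb_{I_j})$ on $I_j$ has path length at most $P(\ub)+4r(n-1)\le5P(\ub)$.

Conditionally on the randomness of the copies, the functions $h_t$ are fixed. Lemma~\ref{l:playout} therefore gives
\[
\E\sum_{t=1}^T\ell_t(\hat\x_t)\le\E\sum_{j=1}^n\sum_{t\in I_j}\ell_t(\x_t^{\cb_j,I_j})+C\sqrt{dT(1+P(\ub))}.
\]
By Lemma~\ref{l:local} and the Cauchy--Schwarz inequality, the first term on the right exceeds $\sum_t\ell_t(\ub_t)$ by at most
\[
C\sum_{j=1}^n\Big(r\sqrt{d|I_j|}+r^\beta\sqrt{d|I_j|S_j/k}\Big)\le Cr\sqrt{dTn}+Cr^\beta\sqrt{dT\,S(\ub)/k}.
\]
Since $r^2n\le1+P(\ub)$, this proves \eqref{eq:switch}. Lemma~\ref{l:round} then gives \eqref{eq:path}.
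\end{proof}

\end{document}
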